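# Chromatic Nearest Neighbor Searching Away from the Decision Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chromatic nearest neighbor query asks for the most frequent color among the $k$ data points closest to a query point $q$. Mount, Netanyahu, Silverman, and Wu analyzed such queries in terms of their *chromatic density*, a relative gap between distances. We show that for fixed $k$ no such gap is needed, in Euclidean space of any dimension $d$. It is enough that $q$ be far from the decision boundary.

For $n$ points of spread at most $2^{n^{1/10}}$, we give a randomized data structure of size $O(n(d+\log n))$. Given $q$, $k$, and $0<\epsilon\le 1$, it runs in expected time $\tilde O(d\,n^{1-\Omega(\epsilon^2/k)})$. With high probability it returns the exact color, provided that the distance from $q$ to the decision boundary exceeds $\epsilon$ times the distance to its $k$th neighbor. For $k$ and $\epsilon$ known in advance, space $d^{O(1)}n^{O(k/\epsilon^2)}$ gives query time $\tilde O(dk/\epsilon^2)$.

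Assuming the Orthogonal Vectors Hypothesis and polynomial preprocessing, we also prove two limitations. The exponent cannot be made independent of $k$ when the number of colors is unrestricted. Moreover, even for $k=1$ and two colors, no algorithm that is correct on all queries can be polynomially sublinear on all those far from the boundary.

**Key words:** Chromatic nearest neighbors, high-dimensional searching, query sensitive analysis, margin, backward error, conditional lower bounds.

## 1 Introduction.

Let $P$ be a set of $n$ distinct colored points in Euclidean space $R^d$. The $k$-nearest neighbor classifier gives a query point $q$ the most frequent color among its $k$ nearest neighbors in $P$. We write $r_i$ for the distance from $q$ to its $i$th nearest neighbor. Neither the dimension nor the number of colors is assumed to be constant.

Mount, Netanyahu, Silverman, and Wu [20] asked which geometric property of a query makes it easy to classify. They proposed the *chromatic density* $\delta=(r_\chi-r_k)/r_k$, where $r_\chi$ is the largest radius at which the color counts in a ball about $q$ still force the outcome of the vote. For $k=1$, this is the distance to the closest point of a losing color. They obtained linear space and query time $O(\log^2 n+\Delta^d\log\Delta)$, with $\Delta=O(1/\delta)$, when $d$, $k$, and the number of colors are constants.

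Much of the later work also depends on gaps between distances. Approximate nearest neighbor searching avoids the exponential dependence on $d$ [4, 17], but a $(1+\epsilon)$-approximate neighbor is guaranteed to have the right color only if $\epsilon<\delta$. Approximate distances also underlie the classifiers of Gottlieb, Kontorovich, and Krauthgamer [16] and of Flores-Velazco and Mount [14]. Dasgupta and Sinha [13] analyze exact searching through ratios of distances. Abdullah et al. [3] allow ratios close to 1, but for data that are low-dimensional up to noise. Van der Horst, Löffler, and Staals [18] give worst-case bounds for exact chromatic queries, in fixed dimension.

A small distance gap does not mean that a query is a borderline case. Place red points anywhere in a horizontal hyperplane, and put a blue point at a tiny distance below each one. For $k=1$, the decision boundary is the hyperplane between the two layers. A query high above the layers is red and stays red under any moderate displacement. Yet its chromatic density is arbitrarily small, and an approximate search is allowed to answer blue.

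We therefore measure the distance to the decision boundary itself. A *neighbor list* of $x\in R^d$ is a sequence $T=(p_1,\dots,p_k)$ of distinct data points such that
$$|x-p_1|\le\dots\le|x-p_k|\le|x-p|$$
for all other $p\in P$. The *cell* $V(T)$ is the set of points that have $T$ as a neighbor list. There are at most $n^k$ cells. They are closed and convex, and they cover $R^d$.

The color of a list is its most frequent color, with ties broken by a fixed rule. The *region* of a color is the union of the cells of that color. The *decision boundary* $\Gamma$ consists of the points lying in two or more regions. The *margin* of $q$ is
$$\mu(q)=\mathrm{dist}(q,\Gamma)/r_k .$$

If $|x-q|<\delta r_k/2$, then all of the $k$ nearest neighbors of $x$ are at distance less than $r_\chi$ from $q$. Thus, apart from tied votes, $\mu\ge\delta/2$. The example above shows that there is no inequality in the other direction. In learning theory, the same distinction appears as that between the sample margin and the hypothesis margin [12].

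Call a list $T$ *$\epsilon$-valid* if $\mathrm{dist}(q,V(T))\le\epsilon r_k$. Such a list is the exact answer to a nearby query, so $\epsilon$ is a backward error in the sense of numerical analysis.

**Lemma 1.1** *If $\epsilon<\mu(q)$, then every $\epsilon$-valid list has the same color as the neighbor lists of $q$.*

**Proof:** The regions cover the closed ball of radius $\epsilon r_k$ about $q$. They are closed, finite in number, and disjoint within the ball. Since the ball is connected, only one of them meets it. $\square$

We use a real RAM that can draw Gaussian random numbers. Probabilities and expectations refer to the preprocessing, for an arbitrary fixed query. The notation $\tilde O$ hides powers of $\log n$, and we assume that $n$ is sufficiently large. The *spread* of $P$ is the ratio of its largest to its smallest interpoint distance. Our main result is the following.

**Theorem 1.1** *There is an absolute constant $\kappa>0$ with the following property. Let $P$ be a set of $n$ points in $R^d$ of spread at most $2^{n^{1/10}}$. In $\tilde O(dn^{3/2})$ time we can build a structure of size $O(n(d+\log n))$ that, given $q$, $k$, and $0<\epsilon\le1$, returns a list in expected time*
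$$\tilde O\big(d\,n^{1-\kappa\epsilon^2/k}\big).$$
*With probability at least $1-1/n$ the list is $\epsilon$-valid. In that case it gives the exact color of $q$ whenever $\mu(q)>\epsilon$.*

The condition on the spread holds, for example, for integer coordinates of at most $n^{1/11}$ bits when $d$ is polynomial in $n$. To our knowledge, no polynomially sublinear query time with polynomial space was known in high dimensions under a margin assumption alone, even for $k=1$.

For $k=1$, an $\epsilon$-valid answer is in particular a $(1+2\epsilon)$-approximate nearest neighbor. For that weaker problem, Andoni, Laarhoven, Razenshteyn, and Waingarten [4] obtain query exponent $1-\Theta(\epsilon^2)$ with almost linear space, and they show that this is optimal in a model of hashing. Theorem 1.1 matches this exponent up to the constant multiplying $\epsilon^2$.

With polynomial space, queries are much faster.

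**Theorem 1.2** *Let $k$ and $0<\epsilon\le 1$ be given in advance. Any $n$ points in $R^d$ can be preprocessed in time and space $d^{O(1)}n^{O(k/\epsilon^2)}$ so that a query takes $\tilde O(dk/\epsilon^2)$ time and returns an $\epsilon$-valid list with probability at least $1-1/n$.*

Both theorems require the user to supply $\epsilon$. The algorithm of [20], in contrast, detects for itself when it may stop. This is possible here for the nonchromatic problem. Let $\nu(q)r_k$ be the smallest distance from $q$ to a bisector between one of its $k$ nearest neighbors and one of the remaining points. Then $\nu\ge(r_{k+1}-r_k)/(2r_k)$, and $\nu$ can be much larger than this bound.

**Theorem 1.3** *For any spread, and given only $q$ and $k$, the structure of Theorem 1.1 returns the exact $k$ nearest neighbors of $q$ with probability at least $1-1/n$, in expected time $\tilde O\big(d\,(n^{1-\kappa\min(\nu(q),1)^2}+k)\big)$.*

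Under a standard hypothesis, recalled in Section 6, no such stopping rule exists for the chromatic margin $\mu$. The dependence on $k$ cannot be dropped either.

**Theorem 1.4** *Assume the Orthogonal Vectors Hypothesis, and let $\gamma>0$. No data structure with preprocessing time polynomial in $n$ and $d$ answers every query of margin at least $1/30$ in expected time $n^{1-\gamma}d^{O(1)}$ in either of the following settings, even for polynomial spread.*

*(i) There are two colors, $k=1$, and the answer must be correct with probability $9/10$ for every query off the decision boundary.*

*(ii) The number of colors and $k$ are unrestricted, and the answer must be correct with probability $9/10$ only for queries of margin at least $1/30$.*

The algorithm of Theorem 1.1 works as follows. Each data point is stored as a displacement from a nearby center, and the direction of the displacement is sketched by a few bits. A branch-and-bound search uses the sketches to discard the points that lose to the $k$th neighbor by more than the sketching error.

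The difficulty is that almost all points may be tied to within this error, however large the margin. We therefore add Gaussian noise to the query. In high dimensions the noise vector is much longer than $\epsilon r_k$. Nevertheless, convexity shows that the perturbed query is unlikely to land in any cell that is far from $q$. We then show that the noise leaves only a polynomially small fraction of the points nearly tied, for any data set satisfying the spread bound.

Several ingredients are borrowed. Centers with quantized residuals are used by Jégou, Douze, and Schmid [19], and Gao and Long [15] combine them with error bounds that decide which distances to compute exactly. The sign sketch is due to Charikar [9], and we use the estimator of Zandieh, Daliri, and Han [24]. Gaussian noise is linked to margins in randomized smoothing [11], and breaking near ties by noise is a theme of smoothed analysis [7].

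Sections 2 and 3 describe the data structure and the search. Section 4 introduces the perturbation and proves Theorem 1.2. Section 5 completes the proofs of Theorems 1.1 and 1.3, and Section 6 proves the lower bounds.

## 2 Preprocessing.

Draw $\lceil\sqrt n\rceil$ *centers* uniformly and independently from $P$. For $p\in P$, let $c_p$ be a nearest center and let $\rho_p=|p-c_p|$. If $p$ is not a center, let $u_p=(p-c_p)/\rho_p$.

Put $s=\lceil3\sqrt n\ln n\rceil$. We call the centers *good* if, for every $p$, the open ball of radius $\rho_p$ about $p$ contains at most $s$ data points. If this fails for $p$, then none of the $s$ points nearest to $p$ was drawn, which has probability at most $(1-s/n)^{\sqrt n}\le n^{-3}$. So the centers are good with probability at least $1-n^{-2}$.

**Lemma 2.1** *Suppose that the centers are good, and let $\Phi$ be the spread of $P$.*

*(i) For every $x\in R^d$, at most $s$ data points satisfy $|x-p|<\rho_p/2$.*

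*(ii) The noncenters can be partitioned into at most $s(1+\log_2\Phi)$ groups. Each group $G$ has a scale $\rho_G$ such that its points are at pairwise distance at least $\rho_G$ and satisfy $\rho_p<2\rho_G$.*

**Proof:** For (i), take such a point $p$ with the largest $\rho_p$. All such points are at distance less than $\rho_p$ from it.

For (ii), every positive $\rho_p$ is an interpoint distance. Hence the noncenters fall into at most $1+\log_2\Phi$ classes of the form $\rho\le\rho_p<2\rho$. Within a class, each point has fewer than $s$ others at distance less than $\rho$. Greedy coloring splits the class into $s$ groups of scale $\rho$. $\square$

Next we sketch directions. Let $h_1,\dots,h_m$ be independent standard Gaussian vectors in $R^d$. The *signature* of a unit vector $u$ is the sequence of signs $b_i=\mathrm{sign}\langle h_i,u\rangle$. The signature determines the vector
$$\hat u=\frac{\sqrt{\pi/2}}{m}\sum_{i=1}^m b_ih_i .$$

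**Lemma 2.2** *For a fixed unit vector $u$, a fixed $y\in R^d$, and $\theta>0$,*
$$\Pr\big[\langle\hat u-u,y\rangle>\theta|y|\big]\le e^{-\theta^2m/\pi}.$$

**Proof:** Let $y_1=\langle u,y\rangle$, and let $y_2$ be the length of the component of $y$ orthogonal to $u$. The component of $b_ih_i$ orthogonal to $u$ is a standard Gaussian vector in $u^\perp$, independent of $\langle h_i,u\rangle$. Hence $\langle\hat u,y\rangle$ is distributed as
$$\frac{\sqrt{\pi/2}}{m}\sum_{i=1}^m\big(|\xi_i|y_1+\xi_i'y_2\big),$$
where the $\xi_i$ and $\xi_i'$ are independent standard normal variables. This function has mean $y_1$ and Lipschitz constant at most $\Lambda=|y|\sqrt{\pi/(2m)}$. By Gaussian concentration [8], it exceeds its mean by more than $t$ with probability at most $e^{-t^2/(2\Lambda^2)}$. $\square$

Draw one standard Gaussian vector $g\in R^d$, and put $j_p=\lceil\langle g,u_p\rangle\rceil$. Build $L=\lceil3\ln n\rceil$ *tables*, each with its own independent sketch of length $m=\lfloor\frac14\log_2n\rfloor$. Every noncenter $p$ has one *entry* in each table. Within a table, entries that agree in center, signature, and $j_p$ form a *bucket*. Each nonempty bucket is stored as an array sorted by $\rho_p$.

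The points themselves are stored once, so the total size is $O(n(d+\log n))$. The construction takes $\tilde O(dn^{3/2})$ time. It does not depend on $k$, on $\epsilon$, or on the colors.

## 3 Search Algorithm.

The search takes a noise level $\sigma\ge0$ and a slack $\beta\in\{1,2\}$. Define
$$D(p)=|q+\sigma g-p|^2,$$
and let $\tau$ be the $k$th smallest of these values. For a noncenter $p$, with $y_p=q-c_p$, we have
$$D(p)=D(c_p)+\rho_p^2-2\rho_p\big(\langle u_p,y_p\rangle+\sigma\langle u_p,g\rangle\big).$$

Put $\eta=\sqrt{\pi/m}$. The *key* of an entry of $p$ is an optimistic estimate of $D(p)$, namely
$$\mathit{key}=D(c_p)+\rho_p^2-2\rho_pz,\qquad z=\langle\hat u_p,y_p\rangle+\eta|y_p|+\sigma j_p ,$$
where $\hat u_p$ is taken from the table containing the entry. Thus
$$D(p)-\mathit{key}=2\rho_p\Big(\langle\hat u_p-u_p,y_p\rangle+\eta|y_p|+\sigma\big(j_p-\langle u_p,g\rangle\big)\Big).\tag{1}$$
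The sketch is applied only to $y_p$. The contribution of the long vector $\sigma g$ is read from $j_p$, so the length of $g$ does not affect the error.

Within a bucket, $z$ and $D(c_p)$ are constant, and the key is $(\rho_p-z)^2$ plus a constant. A binary search for $z$ therefore splits the bucket into two runs, each sorted by key. Merging all runs with a priority queue lists the entries in nondecreasing order of key.

The procedure $\mathrm{Search}(\sigma,\beta)$ is as follows. To *evaluate* a point is to compute $D(p)$. We maintain $\tau^+$, the $k$th smallest value among the distinct points evaluated so far. It is $\infty$ while fewer than $k$ points have been evaluated.

(1) (Initialization) Evaluate all centers, and set up the priority queue.

(2) While entries remain and the smallest remaining key is less than $\tau^+/\beta$, extract that entry and evaluate its point.

(3) Return $\tau^+$ and the $k$ evaluated points of smallest value, in sorted order.

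With $B$ buckets and $W$ extractions, this takes $\tilde O(d(\sqrt n+B+W))$ time. In particular it never takes more than $\tilde O(dn)$.

Call an entry *safe* if $\langle\hat u_p-u_p,y_p\rangle\ge-\eta|y_p|$. By (1), a safe entry has $\mathit{key}\le D(p)$ for every $\sigma\ge0$. By Lemma 2.2 applied to $-y_p$, an entry is unsafe with probability at most $1/e$. We call the tables *safe* if every noncenter has a safe entry. This holds with probability at least $1-ne^{-L}\ge1-n^{-2}$.

**Lemma 3.1** *If the tables are safe, then every extracted entry has key at most $\tau$, and at termination $\tau\le\tau^+\le\beta\tau$. If $\beta=1$, the search returns a neighbor list of $q+\sigma g$.*

**Proof:** We always have $\tau^+\ge\tau$. Once no entry of key at most $\tau$ remains, every point with $D(p)\le\tau$ has been evaluated. Then $\tau^+=\tau$ and the loop stops. This proves the first claim. If the loop stops earlier, the smallest remaining key lies between $\tau^+/\beta$ and $\tau$, which proves the second.

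For $\beta=1$ we end with $\tau^+=\tau$, and all remaining keys are at least $\tau$. So every point with $D(p)<\tau$ has been evaluated, as have at least $k$ points with $D(p)\le\tau$. $\square$

## 4 Perturbed Queries.

From now on we write $r=r_k$. The next lemma shows that a random perturbation preserves validity as long as it is small in each fixed direction. Its length is irrelevant.

**Lemma 4.1** *Let $X$ be a random point such that $\Pr[\langle X-q,v\rangle>\epsilon r]\le n^{-k-2}$ for every unit vector $v$. With probability at least $1-n^{-2}$, every neighbor list of $X$ is $\epsilon$-valid.*

**Proof:** Let $V$ be a nonempty cell at distance more than $\epsilon r$ from $q$. Let $v$ be the unit vector from $q$ toward the closest point of $V$. By convexity, $\langle x-q,v\rangle>\epsilon r$ for all $x\in V$. Hence $\Pr[X\in V]\le n^{-k-2}$. Sum over the at most $n^k$ cells. $\square$

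The query algorithm of Theorem 1.1 has two phases.

(1) (Scale phase) Run $\mathrm{Search}(0,2)$. If $\tau^+=0$, return its list, which is exact. Otherwise let $\hat r$ be the largest integer power of 2 not exceeding $\sqrt{\tau^+/2}$.

(2) (Perturbed phase) Return the list found by $\mathrm{Search}(\sigma,1)$, where
$$\sigma=\frac{\epsilon\hat r}{\sqrt{2(k+2)\ln n}} .$$

If the tables are safe, Lemma 3.1 gives $r^2\le\tau^+\le2r^2$, and so $r/3<\hat r\le r$. This interval contains at most two powers of 2. Thus $\sigma$ takes one of at most two *admissible* values. These values are determined by $P$, $q$, $k$, and $\epsilon$, and do not depend on any random choice.

**Lemma 4.2** *The returned list is $\epsilon$-valid with probability at least $1-3n^{-2}$.*

**Proof:** For an admissible $\sigma$ and a unit vector $v$,
$$\Pr[\sigma\langle g,v\rangle>\epsilon r]\le e^{-\epsilon^2r^2/(2\sigma^2)}\le n^{-k-2}.$$
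Apply Lemma 4.1 to $X=q+\sigma g$ for each admissible value. Then apply Lemma 3.1, whose hypothesis fails with probability at most $n^{-2}$. $\square$

Lemma 4.1 does not require the noise to be Gaussian. By using the sketching error itself as the noise, we can compute all answers in advance.

**Proof of Theorem 1.2:** We use the fact that, after preprocessing polynomial in $n$ and $d$, a data point $a$ with $|q-a|\le2r_1$ can be found in $\tilde O(d)$ time with failure probability at most $n^{-2}$ [17].

Independently of that structure, draw one sketch of length $m'=\lceil4\pi(k+2)\epsilon^{-2}\ln n\rceil$. For each $a\in P$ and each of the $2^{m'}$ signatures, consider the ray $\{a+t\hat u:t\ge0\}$. The bisectors of pairs of data points cut it into $O(n^2)$ intervals. For each interval, store a neighbor list of one of its interior points. This is a neighbor list of every point of the closed interval. The time and space are $d^{O(1)}n^{O(k/\epsilon^2)}$.

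Given $q$, find $a$. If $q=a$, return the first list on any ray from $a$. Otherwise compute the signature of $u=(q-a)/|q-a|$, and use binary search to retrieve the list stored for $X=a+|q-a|\hat u$. This takes $\tilde O(dk/\epsilon^2)$ time.

We have $X-q=|q-a|(\hat u-u)$. When $|q-a|\le2r$, Lemma 2.2 gives, for every unit vector $v$,
$$\Pr[\langle X-q,v\rangle>\epsilon r]\le e^{-\epsilon^2m'/(4\pi)}\le n^{-k-2}.$$
Lemma 4.1 completes the proof. $\square$

## 5 Query Sensitive Analysis.

We first discard some unlikely events. Put $A=\sqrt{8\ln n}$. With probability $1-O(n^{-2})$, the centers are good, the tables are safe, and
$$|\langle g,u_p\rangle|\le A\quad\text{and}\quad|\langle g,q-p\rangle|\le A|q-p|\tag{2}$$
for all $p$ for which these expressions are defined. A search always takes $\tilde O(dn)$ time, so the remaining outcomes contribute negligibly to its expected cost. Below we count extractions only on outcomes where all these conditions hold. By (2), there are then $O(L\sqrt n\,2^mA)=\tilde O(n^{3/4})$ buckets.

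Fix a parameter $0<\theta\le1/48$, which is used only in the analysis. Call an entry of $p$ *ordinary* if
$$|q-p|\ge\rho_p/2\quad\text{and}\quad\langle\hat u_p-u_p,y_p\rangle\le\theta|y_p| .$$
By Lemmas 2.1(i) and 2.2, the expected number of entries that are not ordinary is at most
$$L\big(s+ne^{-\theta^2m/\pi}\big)=\tilde O\big(n^{1-\theta^2/10}\big),\tag{3}$$
where we used $m\ge\frac13\ln n$. If $\theta<\eta$, the left side of (3) is at least $Ln/e$, so it already bounds the total number of entries up to a constant factor. We may therefore assume that $\eta\le\theta$.

For an ordinary entry, put $x=|q-p|$. Then $\rho_p\le2x$ and $|y_p|\le3x$, so (1) gives
$$D(p)-\mathit{key}\;\le\;\rho_p(12\theta x+2\sigma)\;\le\;x^2/2+4\sigma x.\tag{4}$$
It remains to count the ordinary entries that are extracted.

### 5.1 Searching Without Noise.

When $\sigma=0$ we have $D(p)=x^2$ and $\tau=r^2$. By (4), every ordinary entry satisfies $D(p)\le2\cdot\mathit{key}$.

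**Lemma 5.1** *The scale phase extracts at most $kL$ ordinary entries.*

**Proof:** Suppose that ordinary entries of $k$ distinct points have been extracted. Keys are extracted in nondecreasing order, so $\tau^+$ is at most twice the smallest remaining key. The loop therefore stops. $\square$

**Proof of Theorem 1.3:** Run $\mathrm{Search}(0,1)$. Correctness follows from Lemma 3.1. The time bound is trivial if $\nu=0$. Otherwise take $\theta=\min(\nu,1)/48$.

Let $p_k$ be the $k$th nearest neighbor of $q$. Consider an extracted ordinary entry whose point $p$ is not among the $k$ nearest. Its key is at most $r^2$, so $x\le\sqrt2\,r$, and (4) gives $x^2-r^2\le17\theta\rho_pr$. The distance from $q$ to the bisector of $p$ and $p_k$ is
$$\frac{x^2-r^2}{2|p-p_k|}\ge\nu r .$$
Hence $|p-p_k|\le17\theta\rho_p/(2\nu)<\rho_p/2$. By Lemma 2.1(i), there are at most $s$ such points. So at most $L(s+k)$ ordinary entries are extracted, and (3) accounts for the rest. $\square$

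### 5.2 Counting Near Ties.

A large chromatic margin does not separate the $k$th neighbor from the points behind it, so the preceding argument does not apply to $\mu$. We need to know how many near ties survive Gaussian noise. Ota [21] bounds the diameter of the set of near-maximizers of a Gaussian process. We need a bound on its cardinality, for arbitrary means and with no dependence on the diameter of the index set.

We use the functional Santaló inequality of Ball [6] (see also [5]). *If $\varphi,\psi:R^d\to R$ are even measurable functions with $\varphi(v)+\psi(x)\ge\langle v,x\rangle$ for all $v$ and $x$, then*
$$\int e^{-\varphi}\int e^{-\psi}\le(2\pi)^d .$$

In this subsection, $S\subset R^d$ is a nonempty set of at most $n$ points at pairwise distance at least 1, and $\lambda=4\sqrt{\ln n}$.

**Lemma 5.2** *For a standard Gaussian vector $v$ and $w\ge0$,*
$$\Pr\big[\,|\langle v,p-p'\rangle|\le w\text{ for all }p,p'\in S\,\big]\le\frac{2e^{\lambda w}}{|S|}.$$

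**Proof:** Fix $p_0\in S$, and put $z_p=\lambda(p-p_0)$. Let $K$ be the convex hull of the points $\pm z_p$, and let $h(v)=\max_{z\in K}\langle v,z\rangle$. Define
$$\varphi(v)=h(v)+|v|^2/2,\qquad\psi(x)=\mathrm{dist}(x,K)^2/2 .$$
Both functions are even. If $z$ is the point of $K$ closest to $x$, then
$$\langle v,x\rangle=\langle v,z\rangle+\langle v,x-z\rangle\le\varphi(v)+\psi(x).$$
Ball's inequality therefore gives
$$\mathrm E\,e^{-h(v)}\le1/I,\qquad\text{where } I=(2\pi)^{-d/2}\int e^{-\psi}.$$
(Up to scaling, $I$ is the Wills functional of $K$, which Vitale [22] connected with Gaussian processes.)

We have $\psi(x)\le|x-z_p|^2/2$ for every $p$. Integrating over the Voronoi cells of the points $z_p$ gives
$$I\ge\sum_{p\in S}\Pr[z_p+v\text{ lies in the Voronoi cell of }z_p].$$
Each cell is bounded by fewer than $n$ bisectors, each at distance at least $\lambda/2$ from $z_p$. Each term is therefore at least $1-ne^{-\lambda^2/8}\ge1/2$, and so $I\ge|S|/2$.

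On the event in the statement we have $h(v)\le\lambda w$. Markov's inequality applied to $e^{-h(v)}$ completes the proof. $\square$

Give each $p\in S$ an arbitrary real offset $a_p$, and let $X_p(x)=\langle x,p\rangle+a_p$. For $t\ge0$, call $p$ a *$(k,t)$-contender at $x$* if fewer than $k$ points $p'\in S$ satisfy $X_{p'}(x)>X_p(x)+t$.

**Lemma 5.3** *The expected number of $(k,t)$-contenders at a standard Gaussian vector is at most $4\sqrt{k|S|}\,e^{3\lambda t}$.*

**Proof:** First let $k=1$, and let $N(x)$ be the set of contenders at $x$. Take independent standard Gaussian vectors $x$ and $y$, and put $z=(x+y)/2$ and $v=(x-y)/\sqrt2$. Then $v$ is a standard Gaussian vector independent of $z$. The condition $p\in N(x)$ is a system of linear inequalities in $x$, so $N(x)\cap N(y)\subseteq N(z)$.

Suppose that some $p_0$ lies in $N(x)\cap N(y)$, and let $p\in N(z)$. The affine function $X_p-X_{p_0}$ is at least $-t$ at $z$. It is at most $t$ at both $x=z+v/\sqrt2$ and $y=z-v/\sqrt2$. Hence $|\langle v,p-p_0\rangle|\le2\sqrt2\,t$. It follows that $|\langle v,p-p'\rangle|\le6t$ for all $p,p'\in N(z)$.

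Now condition on $z$. If $N(z)$ is nonempty, Lemma 5.2 applied to $N(z)$ shows that $N(x)\cap N(y)$ is nonempty with probability at most $2e^{6\lambda t}/|N(z)|$. In all cases the intersection has at most $|N(z)|$ elements. Therefore
$$\sum_{p\in S}\Pr[p\in N(x)]^2=\mathrm E\,|N(x)\cap N(y)|\le2e^{6\lambda t}.$$
By the Cauchy–Schwarz inequality, $\mathrm E\,|N(x)|\le\sqrt{2|S|}\,e^{3\lambda t}$.

For $k\ge2$ we use the sampling argument of Clarkson and Shor [10]. Keep each point independently with probability $1/k$. A $(k,t)$-contender of $S$ becomes a $(1,t)$-contender of the sample with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$. By the case $k=1$ and Jensen's inequality, the expected number of $(k,t)$-contenders is at most $ek\sqrt{2|S|/k}\,e^{3\lambda t}$. Finally, $e\sqrt2<4$. $\square$

### 5.3 Perturbed Phase.

Fix an admissible $\sigma$, and write $\sigma=\alpha r/\sqrt{\ln n}$. By the definition of admissible values,
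$$\frac{\epsilon}{8\sqrt k}\le\alpha\le\frac1{\sqrt6}.$$
In particular $\sigma A\le2r$ and $\sigma\le r/4$. We take $\theta=\alpha/20000$.

**Lemma 5.4** *If the spread is at most $2^{n^{1/10}}$, then $\mathrm{Search}(\sigma,1)$ extracts $O(\sqrt k\,n^{9/10})$ ordinary entries in expectation.*

**Proof:** For every data point $p$, with $x=|q-p|$,
$$D(p)-\sigma^2|g|^2=x^2+2\sigma\langle g,q-p\rangle.\tag{5}$$
By (2), the right side is within $4rx$ of $x^2$. Applying this to the $k$ nearest neighbors of $q$ gives $\tau-\sigma^2|g|^2\le5r^2$.

Suppose that an ordinary entry of $p$ is extracted. Its key is at most $\tau$, so (4) and (5) give
$$x^2-4rx\le5r^2+x^2/2+rx .$$
Hence $x\le(5+\sqrt{35})r<11r$. Substituting this into the first inequality of (4) gives
$$D(p)\le\tau+\rho_p(132\theta r+2\sigma).\tag{6}$$

Let $G$ be the group of $p$ from Lemma 2.1(ii). For $p'\in G$ define
$$X_{p'}(g)=\Big\langle g,\frac{p'}{\rho_G}\Big\rangle-\frac{|q-p'|^2}{2\sigma\rho_G}.$$
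By (5), $D(p')$ equals $-2\sigma\rho_GX_{p'}(g)$ plus a term that does not depend on $p'$. Put
$$t=\frac{132\theta r}{\sigma}+2=0.0066\sqrt{\ln n}+2 .$$
If $X_{p'}(g)>X_p(g)+t$, then (6) and $\rho_p<2\rho_G$ imply $D(p')<\tau$. Fewer than $k$ points have this property. So $p$ is a $(k,t)$-contender of its group at $g$.

The points $p'/\rho_G$ are at pairwise distance at least 1. Neither they nor the offsets depend on $g$. Lemma 5.3 therefore applies to each group, with
$$e^{3\lambda t}=n^{0.0792}\,e^{24\sqrt{\ln n}}=O(n^{0.08}).$$
There are $\tilde O(n^{0.6})$ groups, of total size at most $n$. By the Cauchy–Schwarz inequality, $\sum_G\sqrt{|G|}=\tilde O(n^{0.8})$. The expected total number of contenders is thus $\tilde O(\sqrt k\,n^{0.88})$, and each contender has $L$ entries. $\square$

**Proof of Theorem 1.1:** Section 2 gives the space and preprocessing bounds, and Lemma 4.2 gives correctness. If $k>\ln n$, the claimed query time is no smaller than the trivial bound $\tilde O(dn)$. So assume that $k\le\ln n$.

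For the scale phase, use Lemma 5.1 and (3) with $\theta=1/48$. For the perturbed phase, use Lemma 5.4 and (3) with $\theta=\alpha/20000=\Omega(\epsilon/\sqrt k)$, and sum over the at most two admissible values of $\sigma$. The total expected time is
$$\tilde O\Big(d\big(n^{3/4}+n^{9/10}+n^{1-\Omega(\epsilon^2/k)}\big)\Big).$$
This has the required form for a sufficiently small $\kappa$. The statement about colors is Lemma 1.1. $\square$

## 6 Lower Bounds.

The *Orthogonal Vectors Hypothesis* concerns the problem of deciding, given two lists of $N$ Boolean vectors, whether some vector of the first is orthogonal to some vector of the second. It asserts that for every $\gamma>0$ there is a $C$ such that no randomized algorithm solves this problem in $O(N^{2-\gamma})$ time for vectors of length $C\log N$. It follows from the randomized Strong Exponential Time Hypothesis [23].

In the *subset problem* we preprocess a list of $M$ subsets of $\{1,\dots,U\}$ and an integer $\ell\ge64$. A query is a set $b$ of size $\ell$. We are promised that each listed set $a$ either contains $b$ or satisfies $|a\cap b|\le\ell/4$. We must decide, with error probability at most $1/3$, whether some listed set contains $b$.

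The following lemma is due in substance to Abboud, Rubinstein, and Williams [2], who use a protocol of Aaronson and Wigderson [1]. We include the proof because we need the promise to hold for every pair of sets.

**Lemma 6.1** *Under the hypothesis, there are no constants $0<\gamma\le1\le C'$ for which the subset problem can be solved with preprocessing time $O((MU)^{C'})$ and query time $O(M^{1-\gamma}U^{C'})$.*

**Proof:** Pad the vectors to length $T^2$, where $T\ge8$ and $T=O(\sqrt{\log N})$. Choose a prime $\ell$ between $8T$ and $16T$. Regard each vector $u$ as a $T\times T$ array, and let $u_i$ be the polynomial over $F_\ell$ of degree less than $T$ with $u_i(j)=u_{ij}$ for $1\le j\le T$. Since $\ell>T$, vectors $u$ and $v$ are orthogonal if and only if $\sum_iu_iv_i$ vanishes at $1,\dots,T$.

The universe is $F_\ell\times F_\ell^T$, so $U=N^{o(1)}$. A vector $v$ of the second list gives the query
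$$b_v=\{(z,v_1(z),\dots,v_T(z)):z\in F_\ell\}.$$
For each vector $u$ of the first list, and each of the $N^{o(1)}$ polynomials $f$ of degree at most $2T-2$ vanishing at $1,\dots,T$, we list the set
$$a_{u,f}=\Big\{(z,w):\sum_iu_i(z)w_i=f(z)\Big\}.$$
If $f=\sum_iu_iv_i$, then $b_v\subseteq a_{u,f}$. Otherwise the two sets share at most $2T-2\le\ell/4$ elements. So the promise holds, and a containment exists exactly when an orthogonal pair does.

Split the listed sets into batches of $M=\lceil N^{1/C'}\rceil$. Build $O(\log N)$ independent structures for each batch, and put every query to all of them. Taking majorities decides the instance in time $N^{2-\gamma/C'+o(1)}$ for every fixed $C$, a contradiction. $\square$

**Proof of Theorem 1.4:** Both parts reduce from the subset problem. We work in $R^{U+1}$, with basis $e_0,\dots,e_U$. A set $b$ becomes the query
$$q=\sqrt\ell\,e_0+\sum_{j\in b}e_j .$$
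Let $Q$ be the closed ball of radius $\sqrt\ell/20$ about $q$. Every $x\in Q$ satisfies $0.95\le x_0/\sqrt\ell\le1.05$ and $|x|\le2\sqrt\ell$. Put $\xi=1/(100U)$.

Each construction lists $n$ colored vectors $w$ of length at most 1, possibly with repetitions. The $i$th vector is represented by the data point $\zeta\bar w$, where
$$\bar w=w+\frac{i\,\xi}{8n\sqrt\ell}\,e_0,\qquad\zeta=\xi/8 .$$
In both constructions the resulting points have distinct $e_0$-coordinates and polynomial spread. We have
$$|x-\zeta\bar w|^2=|x|^2-2\zeta\big(\langle x,\bar w\rangle-\zeta|\bar w|^2/2\big).$$
For $x\in Q$, the term in parentheses is within $\xi/2$ of the *score* $\langle x,w\rangle$. So if one score exceeds another by more than $\xi$, its data point is strictly closer to $x$. All data points lie within $1.5\sqrt\ell$ of $q$. Hence, if $Q$ meets only one region, then $\mu(q)\ge1/30$.

(i) The red vectors are $0,-e_1,\dots,-e_U$. Each listed set $a$ gives the blue vector
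$$w_a=\frac{2\xi}{\sqrt\ell}\,e_0-\frac1{2U}\sum_{j\in\{1,\dots,U\}\setminus a}e_j .$$
At $q$, all red scores are at most 0. If $b\subseteq a$, then $w_a$ has score $2\xi$, so $q$ is blue and lies off the boundary.

Suppose instead that no listed set contains $b$, and that some $x\in Q$ has the point of $w_a$ as a nearest neighbor. Let $F=\max(0,-x_1,\dots,-x_U)$ be the best red score at $x$. For each $j\in b\setminus a$, bounding the other terms of $\langle x,w_a\rangle$ gives
$$F-\xi\le\langle x,w_a\rangle\le2.1\xi+\frac F2-\frac{x_j}{2U}.$$
Hence $x_j\le6.2U\xi<0.1$. There are at least $3\ell/4$ such coordinates, and $q_j=1$ for each of them. So $|x-q|\ge0.9\sqrt{3\ell/4}$, contradicting $x\in Q$. Thus $q$ is red and $\mu(q)\ge1/30$.

Run the assumed query algorithm, stopping it at ten times its expected time bound. Report a containment if it answers blue or runs out of time. The error probability is at most $1/5$. Since $n=M+U+1$ and $d=U+1$, this contradicts Lemma 6.1.

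(ii) Give each listed set $a$ its own color, and for each $j\in a$ include a copy of $e_j$ of that color. Let $k$ be the total number of these copies. Add $k$ *filler* copies of $e_0/(2\sqrt\ell)$, each with a new color. Then $n\le2MU$.

Let $x\in Q$. The fillers have score between $0.475$ and $0.525$. Call $j$ *disturbed* if $|x_j-q_j|>0.4$. At most $\ell/64$ coordinates are disturbed.

If $j\in b$ is undisturbed, each copy of $e_j$ is strictly closer to $x$ than all fillers, so it lies in every neighbor list of $x$. If $j\notin b$ is undisturbed, each copy is strictly farther than all $k$ fillers, so it lies in none.

Suppose that exactly one listed set $a^*$ contains $b$. Throughout $Q$, its color receives at least $63\ell/64$ votes, and every other color receives at most $17\ell/64$. So $q$ has the color of $a^*$, and $\mu(q)\ge1/30$.

To arrange uniqueness, for each $i=0,\dots,\lceil\log_2M\rceil$ build a structure on a sample that keeps each set with probability $2^{-i}$. If any set contains $b$, then for some $i$ exactly one such set is kept with constant probability. Query every structure, with the same time limit as in (i). Whenever the color of a listed set is returned, check the containment directly in $O(U)$ time. A constant number of independent repetitions solves the subset problem, again contradicting Lemma 6.1. $\square$

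## 7 Conclusions

For fixed $k$ and under a mild bound on the spread, a known constant lower bound on the margin suffices for exact Euclidean classification with high probability, in sublinear expected time and nearly linear space, in any dimension. The chromatic density may be arbitrarily small. Under the Orthogonal Vectors Hypothesis, however, the margin cannot serve as a stopping rule in the way that the chromatic density does in [20]. On a query of large margin the right color can be found quickly, but the algorithm cannot in general know that it is right.

The constant $\kappa$ given by our proof is very small, and we make no claim about practical running times. Its best value is open. Theorem 1.4(ii) uses large $k$ and many colors, so it does not determine the correct dependence on $k$, particularly for two colors. It would also be interesting to remove the condition on the spread from Theorem 1.1. Finally, Lemma 4.1 relies on the convexity of Euclidean Voronoi cells, and we do not know whether similar bounds hold for the other Minkowski metrics.
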